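# THE COST OF CHOOSING THE NORM IN NEAREST NEIGHBOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** Suppose that $X_1,X_2,\ldots$ are drawn independently from an unknown density $f$ on the cube $Q=[0,1]^p$, $p\ge3$. Throughout, $f$ lies in the class $\mathcal F$ of Borel densities bounded by a known constant $M\ge2$, and $\lambda$ is Lebesgue measure. The nearest neighbor estimator [5], [14] based on $m$ observations is

$$g_m(z)=\frac{k/m}{\lambda(S_k)},$$

where $S_k$ is the smallest set $\{x:\|x-z\|\le r\}$ holding $k$ of them. Moore and Yackel [16] pointed out that any norm may be used. They proved asymptotic normality when the variation of $f$ over $S_k$ is small relative to the sampling error. A norm whose spheres are stretched along directions in which $f$ changes little therefore permits a much larger $k$. But that norm depends on $f$ and on $z$. We ask how many observations it costs not to know it.

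Put $\varphi=f^{1/2}$. On this scale the asymptotic variance in [16] is $f(z)/4k$, or about $1/(4m\lambda(S_k))$. A *sphere* about $z$ will mean any convex body $S\subset Q$ symmetric about $z$. Write $\operatorname{osc}(f,S)=\sup_S\varphi-\inf_S\varphi$, and define

$$\rho_m(f,z)=\min\Big\{1,\ \inf_S\max\big[\operatorname{osc}(f,S),\,(m\lambda(S))^{-1/2}\big]\Big\},\qquad I_m(f)=\int_Q\rho_m^2(f,z)\,dz,$$

the infimum being over all spheres about $z$. We call $I_m(f)$ the *ideal risk*. Section 2 shows that $g_m$, truncated at $M$, attains it up to a constant when the norm and $k$ are chosen at each $z$ with knowledge of $f$.

If only boxes parallel to the axes are admitted, we write $\rho_m^*$ and $I_m^*$ and speak of *coordinate norms*. Weighted Euclidean norms give the same quantities up to constants.

The risk of an estimator $\hat f_n$ based on $n$ observations is

$$R(\hat f_n,f)=E\int(\hat f_n^{1/2}-f^{1/2})^2 .$$

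Let $\theta_p$ be the infimum of those $\theta>0$ for which some estimators and some constants $C,b$ satisfy

$$R(\hat f_n,f)\le C(\log n)^b I_m(f)\quad\text{for all } f\in\mathcal F,\ m\ge2,\ n\ge m^\theta. \tag{1.1}$$

Define $\theta_p^*$ in the same way from $I_m^*$.

The choice of norm was studied by Fukunaga and Hostetler [7] and by Terrell and Scott [18]. Friedman [6] and Hastie and Tibshirani [9] proposed choosing it locally from the data, and Kokot et al. [11] analyze a recent method of this kind. Comparison with an ideal risk goes back to Donoho and Johnstone [4].

When only the size of the neighborhood is to be chosen, adaptation costs a logarithm (Lepski, Mammen and Spokoiny [13]). Kerkyacharian, Lepski and Picard [10] select among boxes, and Goldenshluger and Lepski [8] among rotated boxes as well. Their bounds involve the bias of the selected kernel at points other than $z$. In [8], for example, the bias is averaged against every competing kernel. Thus they do not give (1.1), where the best shapes at different points may be unrelated. To our knowledge the exponents $\theta_p$ and $\theta_p^*$ have not been determined before. We prove that

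$$\theta_p^*=\tfrac32\quad(p\ge3),\qquad\theta_3=\tfrac32,\qquad\max\Big\{\tfrac32,\ 2-\frac4{p+2}\Big\}\le\theta_p\le2-\frac1{p+1}. \tag{1.2}$$

Learning local weights for the coordinates thus raises the sample size to the power $3/2$ in every dimension $p\ge3$. Learning an arbitrary local norm costs no more than this in three dimensions, but nearly squares the sample size in high dimensions.

Section 3 treats a single interior point. There the sample size must be squared, up to a logarithm, even for coordinate norms. Sections 4, 5 and 6 prove the three upper bounds in (1.2). The bound of Section 4 says more than (1.1). If coordinate norms give ideal risk $\eta$ with $m$ observations, then $m/\sqrt\eta$ observations give actual risk $\eta$, up to logarithms.

Section 7 contains the lower bounds. It shows that for coordinate norms an ideal rate $m^{-r}$, $0<r\le1$, corresponds to the minimax rate $n^{-2r/(2+r)}$, again up to logarithms. It also shows that the near squaring in high dimensions occurs already for densities with a single smooth edge.

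We do not find the exact value of $\theta_p$ for $p\ge4$. As in condition (3.1) of [16], bias is measured by oscillation, so the ideal risk takes no credit for cancellation within a sphere. Our estimators are defined by minimization over classes of densities, and we make no claim about computing them.

**2. *The ideal risk.*** The letters $c,C$ denote positive constants which depend only on $p$ and $M$ unless otherwise stated. We write $L=\log n$ and $\tilde\varphi=\tilde f^{1/2}$. In the upper bounds $2\le m\le n$. Since $\rho_m^2\ge1/m\ge1/n$, we may assume in their proofs that $n$ is large.

We use three facts about spheres $z+A$ and $z+B$. First, convexity gives

$$y+(1-t)A\subset z+A\quad\text{if } y\in z+tA,\ 0<t<1. \tag{2.1}$$

In particular $\rho_m(f,\cdot)$ is upper semicontinuous, hence measurable. Second, since $A$ has bounded diameter,

$$A\text{ contains the Euclidean ball of radius } c\lambda(A)\text{ about }0. \tag{2.2}$$

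Third,

$$\lambda(A)\lambda(B)\le\lambda(A+B)\,\lambda(A\cap B),\qquad\lambda(A+B)\le2^p. \tag{2.3}$$

This classical inequality holds because $\lambda(A\cap(x+B))$ has integral $\lambda(A)\lambda(B)$, vanishes off $A+B$, and is largest at $x=0$ by the Brunn–Minkowski inequality. We also use John's theorem: a convex body contains an ellipsoid having at least $c$ times its volume, and the two are concentric if the body is symmetric.

LEMMA 1. *For $f\in\mathcal F$, $z\in Q$ and $m\ge2$ there are a norm and an integer $k$ such that*

$$E\big[\min(g_m(z),M)^{1/2}-\varphi(z)\big]^2\le C\rho_m^2(f,z).$$

*The same holds for coordinate norms with $\rho_m^*$.*

PROOF. We may assume $\rho_m<1$, and we may ignore the truncation. Choose a sphere $S$ with

$$\delta=\max[\operatorname{osc}(f,S),(m\lambda(S))^{-1/2}]\le2\rho_m,$$

and use its norm. Put $a=\varphi(z)$. The probability content $U$ of $S_k$ is the $k$th of $m$ uniform order statistics. For $k\ge2$ the variable $T=(k/mU)^{1/2}$ has $ET^2=k/(k-1)$, and $ET\ge1$ by Jensen's inequality. Hence $E(T-1)^2\le1/(k-1)$.

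If $S_k\subset S$, then $(U/\lambda(S_k))^{1/2}$ is within $\delta$ of $a$, so

$$|g_m^{1/2}-a|\le a|T-1|+\delta T.$$

Otherwise $g_m\le k/(m\lambda(S))$. When $a\le4\delta$, these bounds give the result with $k=2$.

When $a>4\delta$, take $k=\lfloor ma^2\lambda(S)/4\rfloor\ge4$. Then $mP(S)\ge2k$, so by Chebyshev's inequality $S_k\not\subset S$ has probability at most $2/k$. On that event the error is at most $a$. The risk is therefore at most $C(a^2/k+\delta^2)\le C\delta^2$. ∎

**3. *Estimation at a point.*** Let $\mathcal T$ be the set of simplices with vertices in $Q\cap n^{-2}\mathbb Z^p$. It has at most $n^C$ members. Every convex body in $Q$ of volume at least $1/n$ contains a member of $\mathcal T$ with at least $c$ times its volume. Indeed, its John ellipsoid has all axes at least $c/n$. One may therefore take a largest simplex in the concentric ellipsoid of half the size and round its vertices.

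Let $P'$ be the empirical measure of the first $n'=\lfloor n/2\rfloor$ observations. By Chernoff's bound, $|P'(T)^{1/2}-P_f(T)^{1/2}|>t$ has probability at most $2e^{-n't^2}$. Take $t=C(L/n)^{1/2}$ with $C$ large. Then

$$\mathcal C=\{\tilde f\in\mathcal F:\ |P'(T)^{1/2}-P_{\tilde f}(T)^{1/2}|\le t\text{ for all }T\in\mathcal T\}$$

contains $f$ with probability at least $1-1/n$. The set $\mathcal C$ depends on a statistic with finitely many values, so selections from it are measurable. Call $f$ and $\tilde f$ *compatible* if $|P_f(T)^{1/2}-P_{\tilde f}(T)^{1/2}|\le2t$ for all $T\in\mathcal T$. Any two members of $\mathcal C$ are compatible.

LEMMA 2. *Let $f,\tilde f\in\mathcal F$ be compatible. Let $z+A$ and $z+B$ be spheres of volume at least $c/(m\varepsilon^2)$, with $\operatorname{osc}(f,z+A)\le\varepsilon$ and $\operatorname{osc}(\tilde f,z+B)\le\varepsilon$. Then*

$$|\varphi(z)-\tilde\varphi(z)|\le2\varepsilon+C\varepsilon^2\big[Lm^2\lambda(A+B)/n\big]^{1/2}. \tag{3.1}$$

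PROOF. If $\lambda(A\cap B)\ge1/n$, choose $T\in\mathcal T$ in $z+(A\cap B)$ with $\lambda(T)\ge c\lambda(A\cap B)$. Then $(P_f(T)/\lambda(T))^{1/2}$ is within $\varepsilon$ of $\varphi(z)$, and likewise for $\tilde f$. Hence

$$|\varphi(z)-\tilde\varphi(z)|\le2\varepsilon+C\big[L/(n\lambda(A\cap B))\big]^{1/2}.$$

If $\lambda(A\cap B)<1/n$, this holds by boundedness. Now apply (2.3). ∎

THEOREM 1. *Let $z$ be interior to $Q$ and $2\le m\le n$. There is an estimator such that for all $f\in\mathcal F$,*

$$E[\hat f_n(z)^{1/2}-\varphi(z)]^2\le C\big(1+m\sqrt{L/n}\big)\rho_m^2(f,z).$$

*For every estimator there is an $f\in\mathcal F$ for which the left side is at least $c_z(m/\sqrt n)\,\rho_m^*(f,z)^2$, where $c_z>0$ depends only on $p$ and $z$.*

PROOF. We choose a most regular member of the confidence set, a device of Nemirovskii [17]. Take $\tilde f\in\mathcal C$ for which $\rho_m(\tilde f,z)$ is at most twice its infimum over $\mathcal C$, and estimate $f(z)$ by $\tilde f(z)$. Use $0$ if $\mathcal C$ is empty.

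Suppose $f\in\mathcal C$, and put $\varepsilon=3\rho_m(f,z)$. We may assume $\varepsilon<1$. By (3.1) and boundedness, the squared error is at most

$$C\varepsilon^2+C\min(1,\varepsilon^4m^2L/n)\le C\varepsilon^2\big(1+m\sqrt{L/n}\big).$$

The event $f\notin\mathcal C$ adds at most $M/n$.

For the lower bound, define subsets of $Q$ by

$$G=\{|x_1-z_1|<s\},\qquad H=\{|x_2-z_2|<s\}, \tag{3.2}$$

with $s=\operatorname{dist}(z,\partial Q)/(2\sqrt n)$. Consider the densities proportional to $1+1_G$ and to $1+1_{G\setminus H}$. The first is constant on $G$ and the second on $H$, so both have $\rho_m^*(f,z)^2\le C_z/(ms)$. Their values at $z$ differ by at least $c$. Their $L^1$ distance is at most $8s^2\le1/(2n)$, so the error probabilities of any test between them sum to at least $3/4$. One of them therefore has risk at least $c$. ∎

**4. *Integrated risk, coordinate norms.*** Lemma 2 settles the value at $z$ when $A+B$ is small. When $A+B$ is large, translates of $A$ and $B$ meet even if their centers are far apart. The ambiguity seen in (3.2) then cannot occur independently at many points, and a short code resolves it everywhere. The next lemma turns such codes into estimators.

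Let $\mathcal E$ be the set of numbers $2^{-j}$ in $[m^{-1/2},1]$. It has at most $CL$ members. If $\varepsilon\in\mathcal E$ and $\rho_m(f,z)<\varepsilon$, then some sphere about $z$ has oscillation at most $\varepsilon$ and volume greater than $1/(m\varepsilon^2)$.

LEMMA 3. *Let $K\ge1$. Suppose that for each $2\le m\le n$, every $f\in\mathcal F$ is assigned a binary string, its code, of length at most $\ell_m(f)$. Suppose that*

$$|\varphi(z)-\tilde\varphi(z)|\le K\varepsilon \tag{4.1}$$

*whenever $f,\tilde f$ are compatible and have the same code, $\varepsilon\in\mathcal E$, and $\rho_m(f,z),\rho_m(\tilde f,z)<\varepsilon$. Then there is an estimator such that for all $f\in\mathcal F$,*

$$R(\hat f_n,f)\le C\min_{2\le m\le n}\{K^2L\,I_m(f)+\ell_m(f)/n\}.$$

*The same is true with $\rho_m^*$ and $I_m^*$.*

PROOF. Let $f,\tilde f$ be compatible with the same code. By (4.1) and boundedness,

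$$|\varphi-\tilde\varphi|\le CK\max(\rho_m(f,\cdot),\rho_m(\tilde f,\cdot))$$

everywhere. Thus

$$\int(\varphi-\tilde\varphi)^2\le CK^2\big(I_m(f)+I_m(\tilde f)\big). \tag{4.2}$$

For each $m$ and each code $\kappa$ occurring in $\mathcal C$, choose $\tilde f\in\mathcal C$ with that code and with $I_m(\tilde f)$ at most twice the infimum among such densities. Form the candidate $g=(1-1/n)\tilde f+1/n$, and give it the weight $\Delta(g)=2|\kappa|+2+L$. Then $\sum e^{-\Delta(g)}\le1$.

Let $\hat f_n$ minimize $-\sum\log g(X_i)+2\Delta(g)$, the sum being over the remaining $N=n-n'$ observations. The minimum exists, since $g\le M$ and only finitely many weights lie below any bound. If $\mathcal C$ is empty, take $\hat f_n=1$.

The following argument is that of Barron and Cover [3] and later writers. Condition on the first $n'$ observations and put $\alpha(g)=\int(fg)^{1/2}$. Then

$$E\sum_g\exp\Big\{\tfrac12\sum_i\log\frac gf(X_i)-N\log\alpha(g)-\Delta(g)\Big\}\le1.$$

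Keep only the term $g=\hat f_n$ and apply Jensen's inequality. The minimizing property gives, for every candidate $g$,

$$E\int(\hat f_n^{1/2}-\varphi)^2\le E[-2\log\alpha(\hat f_n)]\le\int f\log(f/g)+2\Delta(g)/N.$$

Now $f/g\le Mn$, and $u\log u-u+1\le CL(\sqrt u-1)^2$ for $0\le u\le Mn$. So the last integral is at most $CL\int(\varphi-g^{1/2})^2$.

If $f\in\mathcal C$, take the candidate having the code of $f$, and use (4.2) together with $\int|g-\tilde f|\le2/n$. The event $f\notin\mathcal C$ adds at most $2/n$. Since $I_m\ge1/n$, the lemma follows. ∎

THEOREM 2. *There is an estimator such that for all $f\in\mathcal F$,*

$$R(\hat f_n,f)\le C\min_{2\le m\le n}\big\{L^2I_m^*(f)+L^{2p+2}(m/n)^2\big\}.$$

PROOF. Call a box centered at $0$ a *shape* if its half-sides are powers of $2$ lying between $2^{-2p}/n$ and $1/2$. There are at most $CL^p$ shapes. A box about $z$ in $Q$ of volume at least $1/n$ contains $z+A$ for some shape $A$ with at least $2^{-p}$ times its volume.

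Put $w=n/m^2$. Consider $\varepsilon\in\mathcal E$ and shapes $A,B$, with half-sides $a_i,b_i$, such that $\lambda(A+B)>w$. Partition $Q$ into cells with sides $\max(a_i,b_i)$. There are at most $4^p/w$ cells, and

$$(x+A)\cap(y+B)\ne\emptyset\quad\text{whenever }x,y\text{ lie in the same cell}. \tag{4.3}$$

For each cell, record whether it contains an $x$ with $x+A\subset Q$ and $\operatorname{osc}(f,x+A)\le\varepsilon$. If so, record $\lfloor\varphi(x)/\varepsilon\rfloor$ for one such $x$. Do the same for $B$. These records, over all $\varepsilon,A,B$, form a code of length at most $CL^{2p+2}m^2/n$.

To verify (4.1), choose shapes $A$ for $f$ and $B$ for $\tilde f$ which satisfy the conditions of Lemma 2 at $z$. If $\lambda(A+B)\le w$, then (3.1) gives (4.1) with $K=C\sqrt L$.

Otherwise consider the cell containing $z$. The codes agree, so each density has a recorded point there for both shapes. Let $x,y$ be the points of $f$ for $A,B$, and let $\tilde x$ be the point of $\tilde f$ for $A$. By (4.3), each of

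$$|\varphi(z)-\varphi(y)|,\qquad|\varphi(y)-\varphi(x)|,\qquad|\tilde\varphi(\tilde x)-\tilde\varphi(z)|$$

is at most $2\varepsilon$. Also $|\varphi(x)-\tilde\varphi(\tilde x)|\le\varepsilon$. Hence $|\varphi(z)-\tilde\varphi(z)|\le7\varepsilon$, and Lemma 3 applies. ∎

If $n\ge m^{3/2}$, then $(m/n)^2\le1/m\le I_m^*(f)$. Thus $\theta_p^*\le3/2$.

**5. *Integrated risk, general norms.*** Once rotations are allowed, there are too many shapes to keep a record for each. We show that a bounded number of them can stand for all the rest. The idea is a quantitative form of the representative families of Lovász [15]. The basis used below is called a barycentric spanner in [2].

THEOREM 3. *There is an estimator such that for all $f\in\mathcal F$,*

$$R(\hat f_n,f)\le CL^2\min_{2\le m\le n}\big\{I_m(f)+m^{2p}/n^{p+1}\big\}.$$

PROOF. Let $\mathcal S$ be the set of positive definite matrices with entries in $n^{-3}\mathbb Z$ and eigenvalues at most $p$. It has at most $n^C$ members. Put $B_\Sigma=\{x:x'\Sigma^{-1}x\le1\}$.

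Every sphere about $z$ of volume at least $1/n$ contains some $z+B_\Sigma$, $\Sigma\in\mathcal S$, with at least $c$ times its volume. For the matrix $\Sigma_0$ of its John ellipsoid has eigenvalues at least $c/n^2$, and rounding $\frac34\Sigma_0$ gives $\frac12\Sigma_0\le\Sigma\le\Sigma_0$.

Comparison of support functions gives

$$B_{\Sigma+\Gamma}\subset B_\Sigma+B_\Gamma\subset\sqrt2\,B_{\Sigma+\Gamma}.$$

Hence for $\Sigma,\Gamma\in\mathcal S$, the sum $B_\Sigma+B_\Gamma$ has volume at most $C\det(\Sigma+\Gamma)^{1/2}$. It also contains the ball about $0$ of radius $c\det(\Sigma+\Gamma)^{1/2}$.

The functions $\Gamma\mapsto\det(\Sigma+\Gamma)$ are polynomials of degree at most $p$. They lie in a space whose dimension $q$ depends only on $p$. Given $\mathcal A\subset\mathcal S$, consider those with $\Sigma\in\mathcal A$. Choose among them a basis of their span having determinant of greatest absolute value, and let $\mathcal A'\subset\mathcal A$ index it. By Cramer's rule, each of the polynomials is a combination of this basis with coefficients in $[-1,1]$. Thus $|\mathcal A'|\le q$ and

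$$\max_{\Sigma'\in\mathcal A'}\det(\Sigma'+\Gamma)\ge q^{-1}\det(\Sigma+\Gamma)\qquad(\Sigma\in\mathcal A,\ \Gamma\in\mathcal S). \tag{5.1}$$

For $\varepsilon\in\mathcal E$ put $w=n/(m^2\varepsilon^2)$. Record nothing if $w\ge2^p$. Otherwise partition $Q$ into at most $Cw^{-p}$ cubes of diameter at most $c_1w$, where $c_1$ is small. For each cube and each integer $0\le j\le\sqrt M/\varepsilon$, let $\mathcal A$ consist of those $\Sigma\in\mathcal S$ for which some $x$ in the cube satisfies

$$x+B_\Sigma\subset Q,\qquad\operatorname{osc}(f,x+B_\Sigma)\le\varepsilon,\qquad\lfloor\varphi(x)/\varepsilon\rfloor=j. \tag{5.2}$$

Record $\mathcal A'$. The length of this code is at most

$$CL\sum_{\varepsilon\in\mathcal E}\varepsilon^{-1}(m^2\varepsilon^2/n)^p\le CL(m^2/n)^p.$$

To verify (4.1), choose $B_\Sigma$ for $f$ and $B_\Gamma$ for $\tilde f$, with $\Sigma,\Gamma\in\mathcal S$, which satisfy the conditions of Lemma 2 at $z$. If $\lambda(B_\Sigma+B_\Gamma)\le w$, then (3.1) gives (4.1) with $K=C\sqrt L$.

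Otherwise take the cube containing $z$ and $j=\lfloor\varphi(z)/\varepsilon\rfloor$. By (5.1), some recorded $\Sigma'$ has $\det(\Sigma'+\Gamma)^{1/2}\ge cw$. Since the codes agree, (5.2) holds for $\tilde f$, $\Sigma'$ and some $x$ in the cube. If $c_1$ is small enough, then $x-z\in B_{\Sigma'}+B_\Gamma$, so $x+B_{\Sigma'}$ meets $z+B_\Gamma$. Therefore

$$|\tilde\varphi(z)-\varphi(z)|\le|\tilde\varphi(z)-\tilde\varphi(x)|+|\tilde\varphi(x)-\varphi(z)|\le3\varepsilon,$$

and Lemma 3 applies. ∎

The second term in Theorem 3 is at most $1/m\le I_m(f)$ when $n^{p+1}\ge m^{2p+1}$. Thus $\theta_p\le2-1/(p+1)$.

**6. *Integrated risk, three dimensions.*** For $p=3$, Theorem 3 gives the exponent $7/4$. To reach $3/2$ we describe $f$ on about $\sqrt m$ plane sections. Within a section we use the fact that a segment crossing a strip separates it.

THEOREM 4. *If $p=3$, there is an estimator such that for all $f\in\mathcal F$,*

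$$R(\hat f_n,f)\le CL^3\min_{2\le m\le n}\,(1+m^{3/2}/n)\,I_m(f).$$

We first treat one section. Let $\varphi$ be any real function on $[0,1]^2$, and let $\varepsilon>0$ and $0<v\le1$. Let $a(x)$ be the supremum of the areas of the plane spheres about $x$, within the square, on which $\varphi$ has oscillation at most $\varepsilon$. Take $a(x)=0$ if there are none, and put

$$u(x)=1/\max(a(x),v). \tag{6.1}$$

By (2.1), $u$ is measurable. Define the integer $J$ by $v/16<2^{-J}\le v/8$. A *trapezoid with base* $D$ is the intersection of $D\times\mathbb R$ with two closed half-planes, where $D$ is a half-open dyadic interval.

LEMMA 4. *Let $Z$ be a finite set on which $a>v$. There is a family of at most $CJ\int u$ trapezoids, with bases of length at least $2^{-J}$ and each labeled by a value of $\varphi$, having the following property. Each $z\in Z$ lies in one of them, and among those containing $z$, any one with shortest base has a label within $CJ\varepsilon$ of $\varphi(z)$.*

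PROOF. *Rods.* Call a plane sphere *flat* if it has oscillation at most $\varepsilon$ and area at least $v$. Let a flat sphere have center $y$ and a rightmost point $y+d$. We call the segment $y+[-\frac12,\frac12]d$ a *rod*, and $b=d_1$ its *span*.

If the vertical chord through $y$ has length $2h$, the area of the sphere is at most $4bh$. Hence $b\ge v/2$ and $h\ge v/(4b)$. By convexity,

$$\text{the sphere extends vertically at least } v/(8b)\text{ above and below each point of the rod.} \tag{6.2}$$

*Frames.* For a dyadic interval $D$, let $2D$ and $3D$ be the closed concentric intervals of two and three times its length. Suppose $z_1\in D$. A *frame* for $z$ over $D$ consists of a connected set $V\subset3D\times[0,1]$ and finitely many rods, such that:

(a) each rod has its center over $2D$ and extends over all of $3D$, and its part over $3D$, called a *bar*, lies in $V$;

(b) $z$ is in the convex hull of the parts of the bars over $2D$.

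Fix $z\in Z$. The rod of a flat sphere about $z$ gives a frame over the dyadic interval of length $2^{-J}$ containing $z_1$, with $V$ the single bar.

Given a frame over $D$, of length $l$, we try to build one over the parent interval $D'$. Note that $3D\subset2D'$. Call a rod *long* if its span is at least $10l$. A long rod centered over $2D'$ extends over all of $3D'$.

The set $3D\setminus2D$ consists of two margins of length $l/2$. In each margin we make an upward and a downward search. We describe the upward one.

For $t$ in the margin, let $q(t)$ be the highest point of the bars with abscissa $t$. Let $e(t)$ be the supremum of the lengths of vertical segments in the square which rise from $q(t)$ and on which $|\varphi-\varphi(q(t))|\le\varepsilon$. By (6.2), $e(t)>0$. The segment of length $e(t)$ rising from $q(t)$, without its upper end, is the *spike* at $t$.

The search succeeds if, for some $t$, either $q(t)$ lies on a long rod of the frame or some point of the spike is the center of a long rod. Either way we obtain a point of the spike and a long rod through it, centered over $3D$.

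Suppose all four searches succeed. Adjoin to $V$ the four spikes and the parts of the four rods over $3D'$, and keep these four rods. Then (a) holds for $D'$. Over $2D$ the old bars lie below the segment joining the two points found upward, and above the segment joining the two found downward. So $z$ is in the convex hull of the four points, which lie over $2D'$. This gives (b). Each value of $\varphi$ on the new set is within $2\varepsilon$ of a value on the old one.

*Failure.* A frame requires $3D\subset[0,1]$, so some search fails after at most $J$ successful steps. Call the interval $D$ at which this happens *terminal* for $z$. Let $V(z)$ be the set $V$ together with all the spikes of one failed search. It is connected. On $V(z)$ and on all the frames for $z$,

$$|\varphi-\varphi(z)|\le\tau=(2J+2)\varepsilon.$$

Consider any spike of the failed search, which we may suppose upward. The rod through $q(t)$ is not long, so $e(t)\ge v/(80l)$ by (6.2).

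Let a flat sphere be centered on the spike. Its span is less than $10l$. Also $h\le e(t)$, since otherwise the sphere would contain a vertical segment rising from $q(t)$ and longer than $e(t)$. Its area is thus at most $40l\,e(t)$.

It follows that $\max(a,v)\le80l\,e(t)$ along the spike, so the line integral of $u$ over the spike is at least $1/(80l)$. This holds for every $t$ in a margin of length $l/2$. Hence, if $r$ of the sets $V(z)$ with terminal interval $D$ are disjoint,

$$r\le160\int_{3D\times[0,1]}u. \tag{6.3}$$

*Trapezoids.* For each $D$, choose a maximal disjoint family $V(z^1),\ldots,V(z^r)$ among the sets with terminal interval $D$. Let $W_i$ be the union of all such sets which meet $V(z^i)$. It is connected, and $|\varphi-\varphi(z^i)|\le3\tau$ on it.

Let $T_i$ be the part over $D$ of the convex hull of the bars of these terminal frames. It is a trapezoid, and we label it $\varphi(z^i)$. Summing (6.3) over $D$ gives at most $480(J+1)\int u$ trapezoids. By maximality and (b), each $z\in Z$ lies in one whose base is terminal for $z$.

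Finally, let $z\in T_i$, where the base $D$ is no longer than the terminal interval of $z$. Then $z$ has a frame over $D$, with connected set $V$. Suppose that $V$ and $W_i$ were disjoint. Every bar separates the strip $3D\times\mathbb R$, so each of the two sets would lie on one side of every bar of the other. All the bars of one would then be strictly below all the bars of the other. The two convex hulls would be disjoint, although both contain $z$. Thus $V$ meets $W_i$, and $|\varphi(z)-\varphi(z^i)|\le4\tau$. ∎

PROOF OF THEOREM 4. Fix $\varepsilon\in\mathcal E$ and put $v=1/(m\varepsilon^2)$. Define $a$ and $u$ on $Q$ as in (6.1), with volumes in place of areas.

We have $u\le m\rho_m^2$. Indeed, where $\rho_m\ge\varepsilon$ we have $u\le m\varepsilon^2$, and where $\rho_m<\varepsilon$ we have $a\ge1/(m\rho_m^2)$. Thus $\int u\le mI_m(f)$. Moreover, (2.1) and (2.2) give $u(y)\le8u(x)$ when $|x-y|\le cv$.

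Let $\gamma=n^{-2}$. By the last inequality, for each coordinate $i$ the integrals of $u$ over the planes $x_i=j\gamma$ have sum at most $CmI_m(f)/\gamma$. Let $\delta$ be a multiple of $\gamma$ between $c_2m^{-1/2}$ and $2c_2m^{-1/2}$, where $c_2$ is small. For each $i$, select the residue class of $j$ modulo $\delta/\gamma$ with the smallest sum. The integrals of $u$ over all the selected planes total at most $Cm^{3/2}I_m(f)$.

In each selected plane apply Lemma 4 with $v/64$ in place of $v$. Take for $Z$ all points of $\gamma\mathbb Z^3$ in the plane at which the plane version of $a$ exceeds $v/64$. The central section of a sphere parallel to a coordinate plane has area at least the volume of the sphere. So the plane version of $a$ is at least $a$, and that of $u$ is at most $64u$. We obtain at most $CLm^{3/2}I_m(f)$ trapezoids.

Record the three residues. For each trapezoid, record its plane, its base, the grid points it contains, and its label rounded to a multiple of $\varepsilon$. Half-planes cut at most $CN^2$ different subsets from $N$ points, so each trapezoid takes $CL$ bits. Over all $\varepsilon$, the code has length at most $CL^3m^{3/2}I_m(f)$.

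To verify (4.1), let $z+A$ and $z+B$ have volumes greater than $v\ge1/m$, and oscillations at most $\varepsilon$ for $f$ and $\tilde f$ respectively. The John ellipsoid of $A$ has semiaxes $1\ge a_1\ge a_2\ge a_3$ with product at least $c/m$. Hence $a_2\ge cm^{-1/2}$, and $A$ contains a plane disc of this radius about $0$. So does $B$.

*In three dimensions two such discs have a common diameter.* If $c_2$ is small, $z+\frac12(A\cap B)$ therefore has extent at least $\delta$ in some coordinate, and meets a selected plane. By (2.2), that plane has a grid point $y$ in $z+\frac34(A\cap B)$. By (2.1),

$$y+\tfrac14A\subset z+A,\qquad y+\tfrac14B\subset z+B.$$

Hence $y$ belongs to the set $Z$ of both densities. Their codes agree, so one recorded label is within $CL\varepsilon$ of both $\varphi(y)$ and $\tilde\varphi(y)$. These values are within $\varepsilon$ of $\varphi(z)$ and $\tilde\varphi(z)$. Thus (4.1) holds with $K=CL$, and Lemma 3 applies. ∎

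**7. *Lower bounds.*** We use the method of Assouad [1] in the following form.

LEMMA 5. *Let $n\ge2$, and let $C_0,\ldots,C_d$ be disjoint Borel subsets of $Q$. Suppose that $C_1,\ldots,C_d$ have a common volume $\mu\le1/n$, with $d\mu\le1/4$. For $\sigma\in\{0,1\}^d$, let $f_\sigma$ be the density proportional to $1+1_{C_0}+\sum_{i\ge1}\sigma_i1_{C_i}$. Then $f_\sigma\in\mathcal F$, and every estimator has $\max_\sigma R(\hat f_n,f_\sigma)\ge cd\mu$.*

PROOF. Clearly $f_\sigma\le2$. Put $a=1/(1+\lambda(C_0))$. On $C_i$, $f_\sigma\le a$ if $\sigma_i=0$ and $f_\sigma\ge1.6a$ if $\sigma_i=1$. Guess $\sigma_i=1$ when $\hat f_n>1.3a$ on at least half of $C_i$. A wrong guess entails a loss of at least $c\mu$ on $C_i$.

Changing one $\sigma_i$ changes $f_\sigma$ by at most $2\mu$ in $L^1$. The Hellinger affinity of the two laws of the sample is then at least $(1-\mu)^n\ge1/4$. So the error probabilities of any test between them sum to at least $1/32$. Average over $\sigma$ and sum over $i$. ∎

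For $0<r\le1$, let $\mathcal K_r$ consist of those $f\in\mathcal F$ with

$$I_m^*(f)\le C_*\,m^{-r}(\log m)^p\quad\text{for all }m\ge2,$$

where $C_*$ is a sufficiently large constant depending on $p$.

THEOREM 5. *For $p\ge3$, $0<r\le1$ and $n\ge2$,*

$$c\,n^{-2r/(2+r)}\le\inf_{\hat f_n}\sup_{f\in\mathcal K_r}R(\hat f_n,f)\le CL^{2p+2}\,n^{-2r/(2+r)}.$$

*The estimator of Theorem 2 attains the upper bound for all $r$ at once.*

PROOF. For the upper bound, take $m=\lceil n^{2/(2+r)}\rceil$ in Theorem 2.

For the lower bound, put $s=\frac14n^{-r/(2+r)}$ and $d=\lceil4ns^2\rceil\le Cns^2$. Define $G,H$ by (3.2), with $z$ the center of $Q$. Let $\Lambda_i$ be the layer $(i-1)/d\le x_3<i/d$, and take

$$C_0=G\setminus H,\qquad C_i=G\cap H\cap\Lambda_i.$$

Lemma 5 gives risk at least $cs^2$. It remains to show that $f_\sigma\in\mathcal K_r$.

Suppose $f$ is constant on the interior of a box $B$. For $x\in B$, let $U_j$ be the distance from $x_j$ to the nearer end of the $j$th side, divided by half the length of that side. Then

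$$\rho_m^*(f,x)^2\le\min\Big\{1,\ \frac1{m\lambda(B)\prod_jU_j}\Big\}.$$

When $x$ is uniform on $B$, the $U_j$ are independent and uniform on $(0,1)$. Treating separately the event that some $U_j<1/m$, we find that the mean of $\rho_m^{*2}$ over $B$ is at most

$$\frac pm+\frac{(\log m)^p}{m\lambda(B)}\le\frac{C(\log m)^p}{m\lambda(B)}. \tag{7.1}$$

The complement of $G\cap H$ consists of eight boxes on which $f_\sigma$ is constant. It therefore contributes at most $C(\log m)^p/m$ to $I_m^*(f_\sigma)$.

If $\sigma_i=1$, then $f_\sigma$ is constant on $G\cap\Lambda_i$. If $\sigma_i=0$, it is constant on $H\cap\Lambda_i$. In either case $C_i$ is the middle part of a box of constancy of volume $2s/d$. On $C_i$ one of the $U_j$ is at least $1/2$, and the others remain independent and uniform. So (7.1) also bounds the mean over $C_i$, with a larger $C$. The contribution of $G\cap H$ is thus at most

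$$C(\log m)^ps^2\min(1,ns/m)\le C(\log m)^ps^{2+r}(n/m)^r\le C(\log m)^pm^{-r}.\qquad∎$$

With $r=1$, the ideal risk is of order at most $(\log m)^p/m$, while the minimax risk is at least $cn^{-2/3}$. Since $I_m\le I_m^*$, both $\theta_p$ and $\theta_p^*$ are at least $3/2$. Theorems 2 and 4 now give $\theta_p^*=\theta_3=3/2$.

Our last example is a saddle-shaped edge. Let $\nu=\lfloor(p-1)/2\rfloor$. Write the first $2\nu+1$ coordinates as $(x,y,t)$, with $x,y\in[0,1]^\nu$. One further coordinate is left over when $p$ is even. Let $\mathcal G\subset\mathcal F$ be the class of densities proportional to $1+1\{t<\Psi(x,y)\}$, where

$$\Psi(x,y)=\frac12+\frac{|x|^2-|y|^2+\beta(x,y)}{8p}.$$

Here $\beta$ is any $C^2$ function whose value, gradient and Hessian have norm at most $1$.

THEOREM 6. *For all $f\in\mathcal G$ and $m\ge2$, $I_m(f)\le Cm^{-2/(\nu+2)}$. For $n\ge2$, every estimator has*

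$$\sup_{f\in\mathcal G}R(\hat f_n,f)\ge c\,n^{-1/(\nu+1)}.$$

PROOF. We have $3/8\le\Psi\le5/8$. By (7.1), the regions $t<1/4$ and $t>3/4$ contribute at most $C(\log m)^p/m$ to $I_m(f)$.

At any other point, put $s=t-\Psi(x,y)$. For each coordinate other than $t$, let $d_j$ be its distance from $\{0,1\}$. Taylor's theorem gives

$$-|\eta|^2\le\Psi(x+\xi,y+\eta)-\Psi(x,y)-\nabla\Psi(x,y)\cdot(\xi,\eta)\le|\xi|^2. \tag{7.2}$$

Suppose $s>0$, and consider the points

$$\big(x+\xi,\ y+\eta,\ t+\nabla\Psi(x,y)\cdot(\xi,\eta)+\zeta\big),\qquad|\zeta|\le cs.$$

Here each coordinate of $x$ moves by at most $cd_j\sqrt s$. Each coordinate of $y$, and the leftover coordinate if there is one, moves by at most $cd_j$. For small $c$ these points form a sphere in $Q$, which by (7.2) lies above the edge. For $s<0$, exchange the roles of $x$ and $y$ and use $|s|$.

In both cases $f$ is constant on a sphere of volume at least $c|s|^{1+\nu/2}\prod d_j$. Integrating $\rho_m^2$ over $s$ gives at most $C(m\prod d_j)^{-2/(\nu+2)}$. This is integrable in the other coordinates, since $2/(\nu+2)<1$. The first assertion follows.

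The second is the usual lower bound for edges (Korostelev and Tsybakov [12]), applied within $\mathcal G$. Let $q=\lceil n^{1/(2\nu+2)}\rceil$, and divide $[0,1]^{2\nu}$ into $d=q^{2\nu}$ equal cubes. On each cube let $\beta$ be either zero or a rescaled copy of a fixed smooth nonnegative bump, of height $cq^{-2}$. Let $C_0$ be the region under the edge with $\beta=0$, and $C_i$ the region added by the $i$th bump. Then $\mu=c'q^{-2\nu-2}$ with $c'$ small, and Lemma 5 gives risk at least $cq^{-2}$. ∎

If (1.1) holds, then Theorem 6 with $n=\lceil m^\theta\rceil$ forces $\theta/(\nu+1)\ge2/(\nu+2)$. Hence

$$\theta_p\ge2-\frac2{\nu+2}\ge2-\frac4{p+2},$$

which completes the proof of (1.2). In particular $\theta_p>\theta_p^*$ for all $p\ge7$.

## References

[1] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* 296, 1021–1024.

[2] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.

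[3] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

[4] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

[5] Fix, E. and Hodges, J. L. (1951). Nonparametric discrimination: consistency properties. USAF School of Aviation Medicine, Report 4.

[6] Friedman, J. H. (1994). Flexible metric nearest neighbor classification. Technical report, Stanford University.

[7] Fukunaga, K. and Hostetler, L. D. (1973). Optimization of k-nearest-neighbor density estimates. *IEEE Trans. Inform. Theory* 19, 320–326.

[8] Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14, 1150–1190.

[9] Hastie, T. and Tibshirani, R. (1996). Discriminant adaptive nearest neighbor classification. *IEEE Trans. Pattern Anal. Mach. Intell.* 18, 607–616.

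[10] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121, 137–170.

[11] Kokot, A., Hemmady, A., Thiyageswaran, V. and Meila, M. (2026). Local EGOP for continuous index learning. arXiv:2601.07061.

[12] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

[13] Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25, 929–947.

[14] Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* 36, 1049–1051.

[15] Lovász, L. (1977). Flats in matroids and geometric graphs. *Combinatorial Surveys*, Academic Press, London, 45–86.

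[16] Moore, D. S. and Yackel, J. W. (1977). Large sample properties of nearest neighbor density function estimators. *Statistical Decision Theory and Related Topics, II*, Academic Press, New York, 269–279.

[17] Nemirovskii, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23, 1–11.

[18] Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* 20, 1236–1265.
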